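# Boundedness of Online Gradient Method with Penalty for Arbitrarily Large Random Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A squared penalty is expected to keep the weights of a neural network under control during online training. Known proofs need small learning rates or special architectures. We remove the restriction on the size of the learning rate by letting it vary randomly over an interval, however short. For any definable network with $d$ weights and bounded error, we show that with high probability at most $d^2$ of any $N$ consecutive steps have a very large gradient, uniformly in the initial weights. Consequently, any positive penalty keeps the weights bounded in probability whenever the gradient grows at most linearly, block by block. This covers Transformers of any depth with parameter-free normalization, for any order of the samples. Both the randomness and the growth exponent one are needed: for every larger exponent, the penalty itself can drive the weights to infinity. Arbitrarily small additive noise restores boundedness without any growth condition.

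**Key words:** boundedness, online gradient method, penalty, exploding gradient, o-minimal structure

**2020 MR subject classification:** 68T07, 90C26, 03C64

## 1 Introduction

The online gradient method changes the weights of a network after every sample, and it is usually combined with a squared penalty. In the form recalled in [1, (1.1)] (see also [2] and [3]), one step is

$$\Delta W=-\eta\nabla e(W)-\lambda W, \tag{1.1}$$

where $e$ is the error on the current sample, $\eta$ is the learning rate and $\lambda$ is the penalty parameter. Shao, Wu and Liu [1] sought a proof that the last term really controls the weights in online training. They gave one for a single hidden layer with bounded activation and small decreasing rates, assuming that the output weights stay bounded. Zhang et al. [4] treated sigmoid networks with one hidden layer without that assumption. In such networks the gradient for a layer is bounded in terms of the layers above it. This fails once two trainable matrices multiply each other, as in a ReLU block or an attention head. A single step may then multiply the weights by a large factor.

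Boundedness remains an obstacle in the general theory. The convergence theorems for definable networks in [5] and [6] assume it. For coercive objectives it follows from a globally Lipschitz gradient and a small rate (see [7]), or from definability and a rate that is small in terms of the initial weights (see [8]). Norm estimates are also available for exactly scale-invariant architectures (see [9]). Practical training often runs at rates for which the weights approach no stationary point (see [10]). It meets steep walls in the error surface (see [11]), and the penalty can even trigger instabilities (see [12]). To our knowledge, no earlier theorem prevents the weights of a Transformer from escaping to infinity under (1.1) at such rates.

We shall prove such a theorem when the scalar $\eta$ is slightly random. No clipping, projection or additive noise is used. The key point is a dimension count. Regard the current weights as a function of the past learning rates. A bounded error cannot vary quickly along the resulting surface, so a very large gradient is almost normal to it. A step of random length along that gradient adds a dimension to the surface, and the symmetry of second derivatives keeps the next steps from flattening it. Only finitely many dimensions are available.

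Three ingredients are borrowed. Bounded definable functions have uniformly bounded variation on lines (see [13]). A gradient step is nonsingular for generic rates (see, e.g., [14]). The Jacobian of a family of lines is polynomial along the lines, a fact exploited for the Kakeya problem in [15].

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $C,C_i$ do not depend on the step, the initial weights or the order of the samples.

Section 2 defines the algorithm and Section 3 states the results. Section 4 treats Transformers and describes two divergent examples. The lemmas and remaining proofs form the Appendix.

## 2 Online Gradient Method with Penalty and Random Rates

Let $W\in\mathbf R^d$ collect all weights. For $j=1,\dots,J$, let $e_j(W)$ be the error on the $j$-th sample or mini-batch, and let $v_j(W)$ be the vector returned by backpropagation. For a smooth network $v_j=\nabla e_j$. Starting from a given $W^0$, the iteration is

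$$W^{k+1}=\alpha W^k-\eta_kv_{j_k}(W^k),\qquad \alpha=1-\lambda, \tag{2.1}$$

where $0\le\lambda<1$ and $0\le\eta_k\le\bar\eta$. The number $\bar\eta$ may be arbitrarily large. If $\eta_k\equiv\eta$, then (2.1) is the online gradient method for

$$E(W)=\sum_{j=1}^Je_j(W)+\frac{J\lambda}{2\eta}\|W\|^2. \tag{2.2}$$

Making $\eta_k$ random amounts to giving the current sample a random weight in the error.

Let $\mathcal F_k$ be the history up to $W^k$, including $\eta_i$ and $j_i$ for $i<k$. Nothing is assumed about the indices $j_k$. They may be cyclic, random or chosen by an adversary.

We fix an o-minimal structure on the real field and call its sets and maps *definable* (see [13]). One such structure contains all semialgebraic functions, $\exp$, $\log$ and $\operatorname{erf}$ (see [16]). Compositions of definable maps are definable. Hence networks built from sigmoid, ReLU, GELU, softmax and normalization units are definable, and so are their backpropagation vectors.

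## 3 Main Theorems

We work under four assumptions.

(A1) The maps $e_j$ and $v_j$ are definable, and $(e_j\circ x)'(t)=v_j(x(t))\cdot x'(t)$ almost everywhere along every $C^1$ curve $x(t)$.

(A2) $W^0$ lies in a set $\Omega$ on which all $e_j$ are bounded, and $\alpha W-\eta v_j(W)\in\Omega$ for all $W\in\Omega$, $\eta\in[0,\bar\eta]$ and $j$.

(A3) Given $\mathcal F_k$, the rate $\eta_k$ has a density on $[0,\bar\eta]$ bounded by a constant $\rho$.

(A4) The weights split into blocks $W=(w_1,\dots,w_L)$ such that, for some $s\ge0$, the corresponding blocks of $v_j$ satisfy on $\Omega$

$$\|v_{j,l}(W)\|\le C\big(1+\|w_1\|+\cdots+\|w_{l-1}\|\big)^s\big(1+\|w_l\|\big),\qquad l=1,\dots,L.$$

**Remark 3.1** The chain rule in (A1) also holds for backpropagation through definable locally Lipschitz units such as ReLU, when a Clarke subgradient is used at the kinks (see [6]). For a bounded error, such as that of [1], take $\Omega=\mathbf R^d$. Independent rates drawn uniformly from any interval of positive length satisfy (A3).

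**Theorem 3.1 (Few explosions)** *Assume* (A1)–(A3). *For every $N\ge1$ and $\varepsilon>0$ there is $K$, independent of $W^0$ and of the order of the samples, such that for all $m$*

$$\mathbf P\Big(\#\big\{k: m\le k<m+N,\ \|v_{j_k}(W^k)\|>K\big\}>d^2\ \Big|\ \mathcal F_m\Big)\le\varepsilon. \tag{3.1}$$

No growth condition is involved here, and the number $d^2$ does not depend on $N$.

**Theorem 3.2 (Boundedness)** *Assume* (A1)–(A4) *and $\lambda>0$. There is $a>0$ such that, for every $p\ge1$,*

$$\mathbf E\log^p(2+\|W^k\|)\le C_p\qquad\text{for all }k\ge\big(2+\log(1+\|W^0\|)\big)^a. \tag{3.2}$$

*In particular, $\sup_k\mathbf P(\|W^k\|>R)\to0$ as $R\to\infty$. Moreover, almost surely*

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\log^2(2+\|W^k\|)\le C. \tag{3.3}$$

*If $L=1$, then also $\limsup_k\mathbf E\|W^k\|^p\le C_p$ for every $p\geq 1$.*

**Theorem 3.3 (Divergence)** (i) *For every $\lambda\in(0,1)$ and $\eta>0$ there are a network satisfying* (A1), (A2), (A4) *and a point $W^0\ne0$ such that the constant rate $\eta_k\equiv\eta$ gives $\|W^k\|=2^k\|W^0\|$.*

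(ii) *For every rational $b>1$ there are $\gamma>0$ and a bounded error $e\ge0$, with $J=1$, which satisfies* (A1) *and $\|v(W)\|\le C(1+\|W\|)^b$ and has the following property. Fix $\bar\lambda\in(0,1)$ and $0<\underline\eta\le\bar\eta$. Let step $k$ use any penalty $\lambda_k\in[0,\bar\lambda]$ and any rate with*

$$\underline\eta \exp(-\gamma t_k)\le\eta_k\le\bar\eta,\qquad t_k=-\sum_{i<k}\log(1-\lambda_i).$$

*Then, for all $W^0$ in a nonempty open set on which $e$ and $v$ vanish,*

$$\|W^k\|\ge\exp\frac{t_k}{2+2b},\qquad k=0,1,\dots. \tag{3.4}$$

In (ii) the initial weights minimize the error, and without the penalty they would never move. With a constant penalty they grow exponentially for every sequence of rates in $[\underline\eta,\bar\eta]$. They also diverge under the rule $1/\eta_k=1/\eta_{k-1}+\beta$ of [1], with $\lambda_k$ proportional to $\eta_k$ and $\beta$ small.

**Theorem 3.4 (Boundedness with noise)** *Assume* (A1), (A2) *and $\lambda>0$, and allow any rates in $[0,\bar\eta]$. After each step, add to the weights a fresh independent vector uniform on $[-\sigma,\sigma]^d$, where $\sigma>0$. If the perturbed steps also preserve $\Omega$, then*

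$$\limsup_{k\to\infty}\mathbf E\|W^k\|\le\frac1\lambda\Big(\frac{C\bar\eta}{\sigma}+\sigma\sqrt d\Big). \tag{3.5}$$

**Remark 3.2** Theorem 3.2 concerns rates that do not tend to zero, and it does not assert convergence. The proofs give no constants of practical size. We do not know whether standard recurrent networks need the noise of Theorem 3.4.

## 4 Examples

Consider a Transformer (see [17]) of any depth and width. A sample is first mapped to a matrix $X$, linearly in a trainable embedding table. Let $\nu$ replace each column $x\in\mathbf R^n$ of $X$, possibly after centering, by $x/\sqrt{\epsilon_0+\|x\|^2/n}$, where $\epsilon_0>0$. Each sublayer replaces $X$ by $X+\Phi(\nu(X))$ or by $\nu(X)+\Phi(\nu(X))$. These are the pre-normalized and post-normalized designs. The map $\Phi$ is one of

$$\Phi(Z)=A_2\,g(A_1Z+b_1)+b_2,\qquad \Phi(Z)=\sum_{\text{heads}}A_OA_VZ\,\operatorname{softmax}\big((A_KZ)^TA_QZ\big),$$

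where $g$ is ReLU or GELU, and the softmax may be scaled or masked. The error is the cross-entropy of the logits $U\nu(X)$. All matrices and biases are trained, and none is shared.

**Corollary 4.1** *For this network, any finite training set, any $\lambda\in(0,1)$ and any rates satisfying* (A3), *the bounds* (3.2) *and* (3.3) *hold for every $W^0\in\mathbf R^d$.*

*Proof.* (A1) holds by Remark 3.1. Take $U$ as the first block, then the sublayers from output to input, and the embedding last. Split each attention sublayer into $(A_V,A_O)$ followed by $(A_Q,A_K)$.

Both $\nu$ and softmax are bounded and have bounded derivatives, and $g$ is Lipschitz. Hence the backpropagated vector at the output of a sublayer, or of the embedding, is bounded by a polynomial in the weights nearer the output. The derivative of the first map $\Phi$ in its own weights grows at most linearly. For attention, the derivative in $(A_V,A_O)$ is $O(\|(A_V,A_O)\|)$, and that in $(A_Q,A_K)$ is $O(\|(A_V,A_O)\|^2\|(A_Q,A_K)\|)$. Thus (A4) holds on all of $\mathbf R^d$.

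The gradient in $U$ is bounded by a constant $C_U$. So $\Omega=\{\|U\|\le2C_U\bar\eta/\lambda\}$ is invariant and the errors are bounded on it. The iteration enters $\Omega$ after $O(\log(2+\|W^0\|))$ steps. By (5.6) below, $\log(2+\|W^k\|)$ is then still polynomially bounded in $\log(2+\|W^0\|)$. Apply Theorem 3.2 from that time on. ∎

The same kind of $\Omega$ makes Theorem 3.4 applicable to any definable network ending in an unshared linear readout of bounded features with cross-entropy. This includes recurrent networks, gated units and trainable gains in the inner normalizations.

For Theorem 3.3 (i), take two linear hidden units, a logistic output $g$ and the target $0$:

$$e(x)=\tfrac12g(\xi_1x_1x_2+\xi_2x_3x_4)^2,\qquad \xi_1=\frac{8(2+\alpha)}\eta,\quad \xi_2=\frac{8(2-\alpha)}\eta. \tag{4.1}$$

For Theorem 3.3 (ii), let $\psi(t)=\min\{1,\max\{0,t\}\}$, with $\psi'=1$ on $(0,1)$ and $\psi'=0$ elsewhere, and take

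$$e(x)=\sum_{i=1}^d\psi(x_i-1)\,\psi\big(1-x_{i+1}(x_i)_+^{\,b}\big),\qquad x_{d+1}=x_1. \tag{4.2}$$

For $b=2$ this is computed by ReLU and product units with shared weights. The penalty shrinks the smallest weight until it reaches a narrow wall. The wall throws it above all the other weights, and the process repeats on a larger scale.

## 5 Appendix

We use two standard consequences of cell decomposition (see [13, Chapters 3 and 7]). First, a definable map is $C^2$ outside a closed null set. Second, for a definable function $\varphi(t,y)$ with $t\in\mathbf R$, there is $m_0$ such that for every $y$ the line splits into finitely many points and at most $m_0$ open intervals on which $\varphi(\cdot,y)$ is $C^1$ and monotone. Integrating over those intervals gives the first lemma.

**Lemma 5.1** *For every $y$, every interval $T$ and every increasing $C^1$ function $\theta$,*

$$\int_T\big|\partial_t\,\theta(\varphi(t,y))\big|\,dt\le2m_0\sup_{t\in T}|\theta(\varphi(t,y))|.$$

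Now fix $N$, $W^0\in\Omega$ and $j_0,\dots,j_{N-1}$. Regard $W^k$, $e^k=e_{j_k}(W^k)$ and $v^k=v_{j_k}(W^k)$ as functions of $\eta=(\eta_0,\dots,\eta_{N-1})$. They depend only on $\eta_0,\dots,\eta_{k-1}$, and they are jointly definable in $(W^0,\eta)$. For $I\subset\{0,\dots,k-1\}$ define the $d\times|I|$ matrices

$$B_k(I)=(\partial W^k/\partial\eta_i)_{i\in I},\qquad H_k(I)=(\partial v^k/\partial\eta_i)_{i\in I}.$$

When $k$ and $I$ are clear we write $B,H,v$, and $P$ denotes the orthogonal projection onto the range of $B$. By (2.1),

$$B_{k+1}(I)=\alpha B-\eta_kH,\qquad B_{k+1}(I\cup\{k\})=(\alpha B-\eta_kH,\ -v). \tag{5.1}$$

Write $\operatorname{vol}\Gamma=\sqrt{\det\Gamma^T\Gamma}$, and set

$$A=3d+1,\qquad \delta=\frac1{2A(d+1)}.$$

**Lemma 5.2** *Assume* (A1) *and* (A2). *For each $\varepsilon'>0$ there is $M\ge1$, independent of $W^0$, with the following property. Outside a subset of $[0,\bar\eta]^N$ of measure at most $\varepsilon'$, the above maps are $C^2$, and for all $k<N$ and all $I$ with $B_k(I)$ injective,*

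$$\|B^Tv\|\le M,\qquad \|H\|\le M(1+\|v\|)^{1+\delta}, \tag{5.2}$$

$$\|P(\alpha B-\eta_kH)z\|\ge\|Bz\|/M\quad\text{for all }z, \tag{5.3}$$

$$\operatorname{vol}(\alpha B-\eta_kH,\ -v)\ge\operatorname{vol}(\alpha B,\ -v)/M. \tag{5.4}$$

*Proof.* Discard the closed null set where one of the maps is not $C^2$. On the rest, (A1) and continuity give

$$\partial_ie^k=v^k\cdot\partial_iW^k. \tag{5.5}$$

Differentiating once more shows that $\partial_lv^k\cdot\partial_iW^k$ is symmetric in $i,l$. Thus $B^TH$ is symmetric.

By (A2), $e^k$ is bounded on the cube. Apply Lemma 5.1 in each variable $\eta_i$, first to $e^k$ with $\theta(t)=t$, and then to each coordinate of $v^k$ with the bounded function $\theta(t)=\int_0^t(1+|u|)^{-1-\delta}du$. With (5.5), this bounds the integrals of $\|B^Tv\|$ and $\|H\|(1+\|v\|)^{-1-\delta}$ over the cube, uniformly in $W^0$. Markov's inequality gives (5.2) outside a small set.

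For the other two bounds, note that for $\mu\in\mathbf C$ and $0<\omega\le1/2$ the set

$$\{t\in[0,\bar\eta]:|1-\mu t|<\omega\}$$

has measure at most $4\omega\bar\eta$. Indeed, if it is nonempty then $|\mu|\ge1/(2\bar\eta)$, and its diameter is at most $2\omega/|\mu|$.

Fix $\eta_0,\dots,\eta_{k-1}$, and hence $B,H,v$. Write $B=QD$, where $Q$ has orthonormal columns and $D$ is invertible. Then

$$Q^T(\alpha B-\eta_kH)=(\alpha-\eta_kG)D,\qquad G=D^{-T}B^THD^{-1}.$$

Since $G$ is symmetric and $\|Dz\|=\|Bz\|$, (5.3) holds as soon as $|\alpha-\eta_k\mu|\ge1/M$ for all eigenvalues $\mu$ of $G$. This excludes a set of $\eta_k$ of measure $O(1/M)$, however large $G$ is.

Finally, $q(t)=\operatorname{vol}(\alpha B-tH,-v)^2$ is a polynomial of degree at most $2d$. If $q(0)=0$, then (5.4) is trivial. Otherwise $q(t)/q(0)$ is a product of at most $2d$ factors $1-\mu t$, so (5.4) fails on a set of measure $O(M^{-1/d})$. Fubini's theorem and a union over the finitely many pairs $(k,I)$ finish the proof. ∎

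Call $\eta$ *good* if it lies outside the exceptional set. Let $\tau_k(I)$ be the least constant with $\|z\|\le\tau_k(I)\|B_k(I)z\|$ for all $z$. We put $\tau_k(\emptyset)=0$, and $\tau_k(I)=\infty$ if $B_k(I)$ is not injective. In the next lemma and in the proof of Theorem 3.1, constants may depend on $M$ and $N$, but not on $K$.

**Lemma 5.3** *Let $\eta$ be good, $\tau=\tau_k(I)<\infty$ and $u=\|v^k\|$. There is $C$ such that:*

(a) $\tau_{k+1}(I)\le M\tau$;

(b) *if $u\ge1$ and $2M\tau\le u$, then* $\tau_{k+1}(I\cup\{k\})\le Cu^{3d}$;

(c) *if $u\ge1$ and $\tau u^\delta\le1/C$, then* $\tau_{k+1}(I\cup\{k\})\le C(\tau u^\delta+1/u)$.

*Proof.* The case $I=\emptyset$ is immediate, and (a) follows from (5.1) and (5.3). For $C\ge2M$, the hypothesis of (c) implies that of (b). In both cases (5.2) gives

$$\|Pv\|=\|D^{-T}B^Tv\|\le M\tau\le u/2.$$

Hence $\|v-Pv\|\ge u/2$, and $r=|I|\le d-1$.

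For (b), factor

$$B_{k+1}(I\cup\{k\})=\Gamma\operatorname{diag}(D,u),\qquad \Gamma=(\alpha Q-\eta_kHD^{-1},\ -v/u).$$

By (5.4), $\operatorname{vol}\Gamma\ge\alpha^r/(2M)$. By (5.2) and $\tau\le u$, we have $\|\Gamma\|\le Cu^3$. The least singular value of $\Gamma$ is therefore at least $\operatorname{vol}\Gamma/\|\Gamma\|^r\ge u^{-3(d-1)}/C$. The inverse of $\operatorname{diag}(D,u)$ has norm at most $u$, and (b) follows.

For (c), let $y=(\alpha B-\eta_kH)z-tv$. Applying $P$ and (5.3), we get

$$\|z\|\le\tau\|Bz\|\le M\tau\big(\|y\|+M\tau|t|\big).$$

Applying $1-P$, we get $u|t|/2\le\|y\|+\bar\eta\|H\|\,\|z\|$. With (5.2), these give

$$|t|\le\frac2u\|y\|+C'\tau u^\delta\|y\|+C'\tau^2u^\delta|t|.$$

For large $C$ the last coefficient is at most $1/2$. Then $|t|$, and in turn $\|z\|$, is at most a constant times $(\tau u^\delta+1/u)\|y\|$. ∎

*Proof of Theorem 3.1* Fix a good $\eta$. Put $u_k=\|v^k\|$ and $\mathcal K=\{k<N:u_k>K\}$, where $K>1$. Define a strict partial order on $\mathcal K$ by

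$$i\prec k\iff i<k\ \text{ and }\ u_k\ge u_i^A.$$

We claim that for large $K$ it has no chain and no antichain of size $d+1$. Suppose that $k_1<\cdots<k_{d+1}$ is one or the other, and put $I_i=\{k_1,\dots,k_i\}$.

For a chain, we show by induction on $i$ that

$$\tau_k(I_i)\le Cu_{k_i}^{3d}\qquad(k_i<k\le N).$$

For $i=1$ this follows from Lemma 5.3 (b) and (a). If it holds for $i$, then $u_{k_{i+1}}\ge Ku_{k_i}^{3d}\ge2M\tau_{k_{i+1}}(I_i)$ for large $K$. So (b) applies at time $k_{i+1}$, and (a) carries the bound to later times at a cost of at most $M^N$.

For an antichain, put $\mu_i=\min\{u_{k_1},\dots,u_{k_i}\}>K$, so that $u_{k_{i+1}}<\mu_i^A$. We show that

$$\tau_k(I_i)\le C\mu_i^{-1+iA\delta}\qquad(k_i<k\le N).$$

The case $i=1$ follows from (c) and (a). If the bound holds for some $i\le d$, then

$$\tau_{k_{i+1}}(I_i)\,u_{k_{i+1}}^\delta\le C\mu_i^{-1+(i+1)A\delta}\le CK^{-1/2}.$$

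For large $K$, parts (c) and (a) give the bound for $i+1$.

The constant is enlarged only $d+1$ times, so one $K$ serves throughout. In either case $B_N(I_{d+1})$ has $d+1$ independent columns in $\mathbf R^d$, which is impossible. This proves the claim. Grouping the elements of $\mathcal K$ by the length of the longest chain ending at them splits $\mathcal K$ into at most $d$ antichains. Hence $|\mathcal K|\le d^2$.

Now start from $W^m$ and consider all $J^N$ sample sequences at once. By (A3), the conditional density of $(\eta_m,\dots,\eta_{m+N-1})$ is at most $\rho^N$. The probability in (3.1) is thus at most $J^N\rho^N\varepsilon'$. Choose $\varepsilon'=\varepsilon(J\rho)^{-N}$. ∎

*Proof of Theorem 3.2* Put

$$Y_k^l=\log\max\{1,\|w_l^k\|\},\qquad S_k^l=1+Y_k^1+\cdots+Y_k^l,\qquad S^0_k=1.$$

By (A4), $Y^l_{k+1}\le Y^l_k+CS_k^{l-1}$. Induction on $l$ gives

$$S^l_{k+n}\le CS_k^l(1+n)^l. \tag{5.6}$$

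Let $\chi_k$ be the indicator of $\|v_{j_k}(W^k)\|>K$. If $\chi_k=0$, then

$$\|w_l^{k+1}\|\le\max\{(1-\lambda/2)\|w_l^k\|,\ 2\bar\eta K/\lambda\}.$$

With $c=-\log(1-\lambda/2)$ and $y_K=\log\max\{1,2\bar\eta K/\lambda\}$, we obtain

$$Y^l_{k+1}\le\max\{Y_k^l-c,\ y_K\}+C_0\chi_kS_k^{l-1}, \tag{5.7}$$

where $C_0$ does not depend on $K$. A different $K$ will be used for each block.

We prove by induction on $l$ that there is $a_l\ge8$ such that, for all $p,m,n$,

$$\mathbf E\big[(S^l_{m+n})^p\mid\mathcal F_m\big]\le C_p\quad\text{on the event }\{n\ge(2S_m^l)^{a_l}\}. \tag{5.8}$$

This is trivial for $l=0$. Assume it for $l-1$, condition on $\mathcal F_m$, and shift time so that $m=0$. Write

$$Z_k=S_k^{l-1},\qquad a=a_{l-1},\qquad n_0=\lceil(2S_0^l)^a\rceil.$$

Then $\mathbf EZ_k^p\le C_p$ for $k\ge n_0$. Let $T$ be an interval of $u$ consecutive times, all at least $n_0$. Call an event *rare* if its probability is $O(u^{-p})$ for every $p$, uniformly in $T$ and in the initial state.

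*Step 1. There is $C_*$ such that the event $\sum_{k\in T}Z_k^2>C_*u$ is rare.*

Put $h=\lceil\sqrt u\rceil$ and $z=h^{1/a}/2$. By the moment bounds, the event $\max_TZ_k>z$ is rare. When $k$ and $k-h$ both lie in $T$, let

$$X_k=Z_k^2\,\mathbf 1\{Z_k\le z,\ Z_{k-h}\le z\}.$$

Then $0\le X_k\le z^2$, and the induction hypothesis gives $\mathbf E[X_k\mid\mathcal F_{k-h}]\le C_2$. Each residue class modulo $h$ contains at most $\sqrt u$ of these indices. By Azuma's inequality, the sum of $X_k-\mathbf E[X_k\mid\mathcal F_{k-h}]$ over one class exceeds $\sqrt u$ with probability at most $\exp(-\sqrt u/(2z^4))$. Since $z^4\le2u^{1/4}$, the union of these events over the classes is rare. Outside rare events, therefore,

$$\sum_{k\in T}Z_k^2\le hz^2+C_2u+h\sqrt u\le C_*u.$$

*Step 2. There is $K$ such that the event $C_0\sum_{k\in T}\chi_kZ_k>cu/2$ is rare.*

Choose $\omega>0$ with $C_0\sqrt{\omega C_*}\le c/2$. Take $K$ from Theorem 3.1 with $N\ge4d^2/\omega$ and $\varepsilon=\omega/4$. Over $N$ consecutive steps, the conditional expectation of $\sum\chi_k$ is at most $d^2+\varepsilon N\le\omega N/2$. Cut $T$ into pieces of length $N$ and a shorter remainder. Azuma's inequality shows that the event $\sum_T\chi_k>\omega u$ is rare. Step 1 and the Cauchy–Schwarz inequality give the assertion.

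*Step 3. Completion of the induction.*

By (5.6), we can choose $a_l\ge a$ so large that $n\ge(2S_0^l)^{a_l}$ implies $n>n_0$ and $Y^l_{n_0}\le c(n-n_0)/2$. For such $n$, iterating (5.7) from time $n_0$ gives

$$Y_n^l\le y_K+c+\max_{1\le u\le n-n_0}\Big(R_u-\frac{cu}2\Big),\qquad R_u=C_0\sum_{k=n-u}^{n-1}\chi_kZ_k.$$

We have $\mathbf ER_u^{2p}\le C_pu^{2p}$. By Step 2,

$$\mathbf E\Big(R_u-\frac{cu}2\Big)_+^p\le\big(\mathbf ER_u^{2p}\big)^{1/2}\,\mathbf P\Big(R_u>\frac{cu}2\Big)^{1/2}\le\frac{C_p}{u^2}.$$

Summing over $u$ bounds $\mathbf E(Y_n^l)^p$ and proves (5.8).

The case $l=L$ gives (3.2). Step 1 now applies to $Z_k=S_k^L$, and the Borel–Cantelli lemma gives (3.3).

If $L=1$, write $V_k=\max\{1,\|W^k\|\}^p$. From (5.7) and (3.1),

$$\mathbf E[V_{m+N}\mid\mathcal F_m]\le\big(\exp(pC_0d^2-pcN)+\varepsilon\exp(pC_0N)\big)V_m+C(p,N,K).$$

Choose $N$, and then $\varepsilon$, so that the bracket is at most $1/2$. The last assertion follows. ∎

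*Proof of Theorem 3.3* (i) The error (4.1) is smooth, definable and bounded, and its gradient grows at most linearly. Start from $x_1=x_2=\xi_1^{-1/2}$ and $x_3=-x_4=\xi_2^{-1/2}$. The argument of $g$ is zero, and $g(0)g'(0)=1/8$. So the step multiplies $(x_1,x_2)$ by $-2$ and $(x_3,x_4)$ by $2$. The argument of $g$ is again zero, and the same happens at every step.

(ii) Put

$$\kappa=\frac{b-1}{b+1},\qquad \gamma=\frac\kappa4,\qquad \theta=1+\frac\kappa4,$$

and choose $d$ with $\theta^{d-1}\ge4$. The error (4.2) is bounded and semialgebraic, and satisfies (A1) by Remark 3.1. Its $i$-th term contributes at most $|x_i|^b$ to $|v_{i+1}|$ and at most $1+b$ to $|v_i|$. This gives the growth bound.

Write $x_i^k=\exp(T_i-t_k)$. A step with $v=0$ leaves every $T_i$ unchanged. Let $T_*$ be a large constant. Call a state *ordered* if, after a cyclic relabeling,

$$T_1\ge T_*,\qquad T_{i+1}\ge\theta T_i\quad(i<d),\qquad t_k\le t^*:=\frac{T_1+bT_d}{1+b}.$$

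The initial weights with $\log x_1>T_*$ and $\log x_{i+1}>\theta\log x_i$ for $i<d$ form an open set of ordered states. On this set $e=0$ and $v=0$.

Start from an ordered state. For $i<d$, either $x_i\le1$ or $x_{i+1}>x_i>1$, so the $i$-th term contributes nothing to $v$. The last term contributes nothing while $x_1x_d^b\ge1$, that is, while $t_k\le t^*$. Thus the $T_i$ stay fixed up to the first $k$ with $t_k>t^*$, if there is one, and then $t_k\le t^*+C$. Up to and including that time,

$$\log x_d=T_d-t_k\ge\frac{T_d-T_1}{1+b}-C\ge\frac{T_d}{2+2b}. \tag{5.9}$$

In particular $x_d>2$ and $t_k\le T_d$, so (3.4) holds at these times.

At that first $k$ we have $0<x_1x_d^b<1$. Hence $v_1=-x_d^b$ and $-b\le v_d\le0$, and the other coordinates of $v$ vanish. The new values satisfy $T_d\le T_d'\le T_d+C$ and

$$\begin{aligned}T_1'&\ge b(T_d-t_k)+\log\eta_k+t_k\\&\ge T_d+\kappa(T_d-T_1)-\gamma T_d-C\\&\ge(1+\kappa/2)T_d-C\ \ge\ \theta T_d'.\end{aligned}$$

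Moreover $(T_2+bT_1')/(1+b)\ge\theta t^*\ge t_{k+1}$, since $t^*\ge T_*$ and $t_{k+1}\le t^*+C$. So the state with the list $(T_2,\dots,T_{d-1},T_d',T_1')$ is ordered again. By induction, (3.4) holds for all $k$. ∎

*Proof of Theorem 3.4* Given everything before the last noise vector, $W^k$ with $k\ge1$ is uniform on a cube of side $2\sigma$ inside $\Omega$. By (A1), the $i$-th coordinate of $v_j$ is almost everywhere the derivative of $e_j$ along each line parallel to the $i$-th axis. Lemma 5.1 and Fubini's theorem give $\sum_j\mathbf E\|v_j(W^k)\|\le C/\sigma$. Hence

$$\mathbf E\|W^{k+1}\|\le(1-\lambda)\mathbf E\|W^k\|+C\bar\eta/\sigma+\sigma\sqrt d,\qquad k\ge1.$$

Since $W^1$ is bounded, (3.5) follows. ∎
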